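# The 3d+1 optimal speeds of convergence to a target point in finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary finite Markov Decision Process, we determine how fast a policy can bring $d$ linear statistics of the state-action frequencies to a prescribed point. The least expected maximum of the cumulative error up to time $t$ has one of exactly $3d+1$ orders: $t^{1/k}$ with $1\le k\le 2d$, $(\ln t)^{1/k}$ with $1\le k\le d$, or bounded. One deterministic policy attains this order for all $t$, with exponential deviation bounds.

**Keywords:** Markov Decision Processes; State-action frequencies; End components; Rates of convergence

## 1. Introduction

Run a finite Markov Decision Process (MDP) for $t$ steps, and let $\hat x_t$ record the proportion of steps spent in each state-action pair. If the MDP is weakly communicating, the possible limits of $\hat x_t$ form a polytope $H$ [1]. Tracol [2] showed that every $x\in H$ is approached by a policy for which $\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le c_0e^{-c_1\epsilon^2t}$, with constants independent of $x$.

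The quantity of interest is usually a vector $R\hat x_t\in\mathbb R^d$ of linear statistics, such as average costs or state frequencies, which should converge to a target $v$. The bound of [2] gives an error of order $t^{-1/2}$, but it does not say how fast convergence can be. A controller may try to cancel the error as it appears. Its corrections may in turn create noise, or require costly moves between parts of the system.

We find the optimal speed for every finite MDP and every target point. Put $Z_t=t(R\hat x_t-v)$ and $Z_t^*=\max_{i\le t}|Z_i|$. The running maximum governs pathwise convergence: for increasing $\rho$, the bounds $|Z_t|=O(\rho(t))$ and $Z^*_t=O(\rho(t))$ are equivalent. We prove that the order of $1+\inf_\sigma\mathbb E^\sigma Z_t^*$ is always one of the functions

$$t,\ t^{1/2},\ t^{1/3},\ \dots,\ t^{1/(2d)},\qquad \ln t,\ (\ln t)^{1/2},\ \dots,\ (\ln t)^{1/d},\qquad 1,\tag{1}$$

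and that all of them occur. A single deterministic policy attains the optimal order at all times. This order is also the optimal almost sure order, up to a factor of at most $\ln\ln t$ when it is a power of $t$. The orders below $\ln t$ depend on the transition law only through its support. Unlike the constants of [2], ours depend on the target.

Altman and Zeitouni [3] obtained large deviation and central limit bounds for controlled chains under recurrence conditions. The closest earlier results concern termination times of vector addition systems, because for integer rewards, keeping $Z_t$ in a cube of side $2n$ amounts to keeping $2d$ counters nonnegative. Without randomness, polynomial termination times have integer exponents [4,5]. With randomness, linear and quadratic times were separated in [6]. Ajdarów [7] proved that in the strongly connected case the time either lies between $n^{k-\epsilon}$ and $n^{k+\epsilon}$ for an integer $k$, or is at least $2^{n^{1/2-\epsilon}}$.

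Those papers also allow one-sided constraints, which we do not treat. For our problem we remove the $\epsilon$, allow real data, find the exact range of $k$, and classify everything beyond the polynomial regime.

Our decomposition into levels adapts the one in [4,5,7], and the idea that noise must be undone by actions of the preceding level appears in [7]. We obtain matching lower bounds in a different way, by smoothing a value function. The roots of $\ln t$ come from a policy that interleaves many prescribed walks. This construction develops an argument used to prove positional determinacy of games [8,9].

Section 2 introduces the time for which $Z_t$ can be confined to a ball. Section 3 determines this time when it is polynomial, and Section 4 treats the remaining case. Section 5 derives the optimal speed and gives the examples.

## 2. Preliminaries

Let $\mathcal S=(S,A,P)$ be a finite MDP. The available actions may depend on the state; duplicating actions gives back a common action set. For a state-action pair $e$, we write $s_e$ for its state and $\mathrm{succ}(e)$ for the support of $P(\cdot|e)$. For a function $h$ on states, $Ph(e)=\sum_sP(s|e)h(s)$. We fix a lower bound $p\in(0,1/2]$ for the positive transition probabilities. Policies may be history dependent and randomized, and $|\cdot|$ is the Euclidean norm.

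Given a linear map $R$ with values in $\mathbb R^d$ and a target $v$, the *reward* of $e$ is $r(e)=R\mathbf 1_e-v$. Thus $Z_t$ is the sum of the first $t$ rewards. After scaling, $|r(e)|\le1$. Constants in $O,\Omega,\Theta$ may depend on $\mathcal S$ and $r$.

For a set $D$ of pairs, let $S_D=\{s_e:e\in D\}$. The graph $G(D)$ has an edge $(e,s)$ from $s_e$ to $s$, with reward $r(e)$, for each $e\in D$ and $s\in\mathrm{succ}(e)$. A nonempty set $D$ is an *end component* [10] if $G(D)$ is a strongly connected graph on $S_D$.

A *flow* on $D$ is a vector $y\in\mathbb R^D$, of arbitrary signs, such that
$$\sum_{e:\,s_e=s}y_e=\sum_ey_eP(s|e)\qquad\text{for all }s\in S.$$
Its reward is $r(y)=\sum_ey_er(e)$. We use the following standard facts [10,11].

- **(F1)** The support of a nonnegative flow is a union of end components with disjoint state sets. Every end component carries a flow that is positive on all its pairs.
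- **(F2)** If $D$ is an end component and $Ph(e)=h(s_e)$ for all $e\in D$, then $h$ is constant on $S_D$. So for general $h$, the differences $h(s)-h(s')$ on $S_D$ are fixed linear combinations of the numbers $h(s_e)-Ph(e)$.
- **(F3)** The maximal probability of reaching a set of states is attained by a stationary deterministic policy. When it equals one, the hitting time under that policy has an exponential tail. This applies to any state of an end component, from within that component, and to the union of the maximal end components, from anywhere.

**Definition 1** (*Runs*). A *run in $U$ of radius $n$* starts from a state and a point $z\in\mathbb R^d$. At each time, a history dependent randomized rule either stops or plays an available pair of $U$. It must stop once the *position* $z+Z_t$ has norm greater than $n$. We write $\tau$ for the number of steps and $N_e$ for the number of uses of $e$. The *confinement time* $T_U(n)$ is the supremum of $\mathbb E\tau$ over all such runs.

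By monotone convergence, upper bounds on $\mathbb EN_e$ need only be proved for runs with bounded $\tau$.

The next lemma is Tucker's theorem [12], applied to the flow equations and the equation $r(y)=0$.

**Lemma 1.** *Let $U$ be a set of pairs, and let $U^0$ be the union of the supports of the nonnegative flows on $U$ with zero reward. There are $\ell\in\mathbb R^d$ and $h:S\to\mathbb R$ such that*
$$\gamma_e=\ell\cdot r(e)+Ph(e)-h(s_e)$$
*is zero on $U^0$ and positive on $U\setminus U^0$.*

**Lemma 2.**

(a) *Let $U'\subseteq U$. If every run in $U$ of radius $n$ uses $U\setminus U'$ at most $M$ times in expectation, then $T_U(n)\le(M+1)(T_{U'}(n)+1)$.*

(b) *We have $T_U(n)=O(1+\max_DT_D(n))$, where $D$ ranges over the end components contained in $U$ and an empty maximum is zero.*

**Proof.** For (a), cut the run at each use of $U\setminus U'$. Conditionally on the past, each piece between cuts is a run in $U'$.

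For (b), apply Lemma 1 with $r$ replaced by $0$. The bounded function $h$ has expected increment $\gamma_e$ under $e$, so $U\setminus U^0$ is used $O(1)$ times in expectation. By (F1), a run in $U^0$ stays in one end component. Now use (a). □

An end component $D$ determines two subspaces of $\mathbb R^d$:
$$W_D=\{r(y):y\text{ a flow on }D\},\qquad L_D=\mathrm{span}\{\text{rewards of closed walks in }G(D)\}.$$
The first describes the directions of drift. The second includes the directions of noise as well.

**Lemma 3.** *We have $W_D\subseteq L_D$. There is $b_D:S_D\to\mathbb R^d$ such that the vectors*
$$\xi_D(e,s)=r(e)+b_D(s_e)-b_D(s),\qquad e\in D,\ s\in\mathrm{succ}(e),$$
*lie in $L_D$, and their means $\bar\xi_D(e)=\sum_sP(s|e)\xi_D(e,s)$ lie in $W_D$.*

**Proof.** Fix $o\in S_D$, and let $b^0(s)$ be the reward of some walk from $o$ to $s$. Each of the corresponding vectors $\xi^0(e,s)$ is a difference of rewards of two closed walks, so it lies in $L_D$. Every flow satisfies $r(y)=\sum_ey_e\bar\xi^0(e)$, which gives $W_D\subseteq L_D$.

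Let $\pi$ be the orthogonal projection onto $L_D\cap W_D^\perp$. The function $e\mapsto\pi\bar\xi^0(e)$ annihilates all flows. By linear algebra it equals $Ph(e)-h(s_e)$ for some $h:S_D\to L_D$. Take $b_D=b^0+h$. □

We fix such a $b_D$ for every $D$. The reward of a closed walk is the sum of its vectors $\xi_D$, so these vectors span $L_D$. Also, $r(y)=\sum_ey_e\bar\xi_D(e)$ for every flow on $D$.

**Definition 2.** An end component $D$ is *balanced* if it carries a positive flow with zero reward. It is *self-correcting* if, in addition, $W_D=L_D$.

## 3. Levels of end components

Fix an end component $\mathcal C$. We define sets $\mathcal C=U_1\supseteq U_2\supseteq\cdots$. The set $U_j$ will turn out to consist of the pairs that a run of radius $n$ can use $\Omega(n^j)$ times in expectation.

**Definition 3** (*Levels*). Each $U_j$ is a union of end components with disjoint state sets, the *components of level $j$*. For $j\ge2$, each of them is a *child* of the component of level $j-1$ that contains it, its *parent*.

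Let $C$ be a component of level $j$. If $j=1$, put $V_C^j=\mathbb R^d$. If $j\ge2$, let $V_C^j$ be the sum of the spaces $W_{C'}$ over all children $C'$ of the parent of $C$. A pair $e\in C$ is *quiet* at level $j$ if
$$\xi_C(e,s)\in V_C^j\qquad\text{for all }s\in\mathrm{succ}(e).$$
The set $U_{j+1}\cap C$ is the union of the supports of the nonnegative flows with zero reward on the quiet pairs of $C$.

A sum of such flows has support exactly $U_{j+1}\cap C$, so (F1) lets the construction continue. Every child $D$ of $C$ satisfies
$$L_D\subseteq V_C^j.\tag{2}$$

**Proposition 1.** *For each $j\ge1$, every run in $\mathcal C$ of radius $n\geq 1$ uses pairs outside $U_{j+1}$ only $O(n^j)$ times in expectation.*

**Proof.** We use induction on $j$. Pairs outside $U_1$ are never used.

We first bound the uses of the pairs of $U_j$ that are not quiet. There are none if $j=1$, so let $j\ge2$. If $s$ lies in a component of level $j-1$, let $V(s)$ be the sum of the spaces $W_C$ over the children $C$ of that component. If $s$ lies in a component $C$ of level $j$, put $b(s)=b_C(s)$. Elsewhere let $V(s)$ and $b(s)$ be zero. Consider
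$$\phi(s,z)=\mathrm{dist}\big(z-b(s),V(s)\big)^2.$$

Under a pair $e$ of a component $C$ of level $j$, the vector $z-b(s)$ changes by $\xi_C(e,\cdot)$, whose mean lies in $V_C^j$. The expected increment of $\phi$ is therefore
$$\sum_sP(s|e)\,\mathrm{dist}\big(\xi_C(e,s),V_C^j\big)^2.$$
This is nonnegative, and positive when $e$ is not quiet. Under other pairs of $U_{j-1}$, the space $V(s)$ does not change and the increment is $O(n)$. Under all remaining pairs it is $O(n^2)$. Since $\phi=O(n^2)$ along the run, the expected number of uses of pairs of $U_j$ that are not quiet is
$$O(n^2+n\cdot n^{j-1}+n^2\cdot n^{j-2})=O(n^j).$$

Next, for each component $C$ of level $j$, apply Lemma 1 to its quiet pairs, obtaining $\ell_C$ and $h_C$. Put $\psi(s,z)=\ell_C\cdot z+h_C(s)$ for $s\in S_C$, and $\psi=0$ at other states. The expected increment of $\psi$ is zero on $U_{j+1}$ and positive on the other quiet pairs. It is $O(1)$ on the rest of $U_j$, and $O(n)$ outside $U_j$. Since $\psi=O(n)$, the quiet pairs outside $U_{j+1}$ are used $O(n+n^j+n\cdot n^{j-1})$ times in expectation. □

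**Proposition 2.** *Let $e^*\in U_k$. There is a constant $K$ such that, for all large $n$, some bounded run in $\mathcal C$ of radius $n$ satisfies*
$$\mathbb E[KN_{e^*}-\tau]>n^k.$$

**Proof.** For $s\in S_{\mathcal C}$, let $f_s(z)\ge0$ be the supremum of the left side over bounded runs started at $(s,z)$. It is a Borel function, being an increasing limit of finite-horizon values. Suppose that $f_s\le n^k$ for all $s$. We shall bound $K$ by a constant. Put
$$a_e(z)=f_{s_e}(z)-\sum_sP(s|e)f_s(z+r(e)).$$
Dynamic programming gives, for $|z|\le n$,
$$a_e(z)\ge-1\quad(e\in\mathcal C),\qquad a_{e^*}(z)\ge K-1.\tag{3}$$

*Smoothing.* Fix a smooth probability density supported in the unit ball, and dilate it to radius $n/(2k+4)$. To *smooth* means to replace every $f_s$, and hence every $a_e$, by its convolution with this density. We shall smooth $k+1$ times and make boundedly many bounded translations. Each operation shrinks the ball on which our estimates hold, but for large $n$ this ball always contains the origin.

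Write $g=\mathcal O_j$ if, for each $m\ge0$, the derivatives of $g$ of order $m$ are $O(n^{k-j-m})$ on the current ball, with constants independent of $n$ and $K$. A derivative of an $\mathcal O_j$ function is $\mathcal O_{j+1}$. Smoothing preserves (3) and all estimates of this kind. It also turns a plain bound $O(n^{k-j})$ into $\mathcal O_j$. We smooth once, so that $f_s=\mathcal O_0$.

*Two expansions.* Let $D\subseteq\mathcal C$ be an end component. Put $g_s(z)=f_s(z+b_D(s))$ and $\tilde a_e(z)=a_e(z+b_D(s_e))$. For $e\in D$,
$$\tilde a_e(z)=g_{s_e}(z)-\sum_sP(s|e)\,g_s\big(z+\xi_D(e,s)\big).$$
Suppose that the directional derivative $\partial_{\xi_D(e,s)}f_s$ is $\mathcal O_j$ for each $s\in\mathrm{succ}(e)$. Then
$$\tilde a_e=g_{s_e}-Pg(e)+\mathcal O_j.\tag{4}$$
Suppose also that all differences $g_s-g_{s'}$ are $\mathcal O_j$. Their derivatives are $\mathcal O_{j+1}$, and so are the second derivatives $\partial^2_{\xi_D(e,s)}g_s$. For any $o\in S_D$, Taylor's formula then gives
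$$\tilde a_e=g_{s_e}-Pg(e)-\partial_{\bar\xi_D(e)}g_o+\mathcal O_{j+1}.\tag{5}$$

*Induction.* For $j=1,\dots,k$, with one smoothing at each stage, we prove that every component $D$ of level $j$ has the following properties.

- (a) $a_e=\mathcal O_j$ for $e\in D$.
- (b) $\partial_wf_s=\mathcal O_j$ for $s\in S_D$ and each fixed $w\in W_D$.
- (c) $f_s(\cdot+b_D(s))-f_{s'}(\cdot+b_D(s'))=\mathcal O_j$ for $s,s'\in S_D$.

For $j=1$, all first derivatives of $f_s$ are $\mathcal O_1$. This gives (b), and it gives (4) for $D=\mathcal C$. Summing (4) against a positive flow $y$ yields $\sum_ey_e\tilde a_e=\mathcal O_1$. Since $\tilde a_e\ge-1$, each $a_e$ is $O(n^{k-1})$, and smoothing gives (a). Then (4) and (F2) give (c).

Now let $j<k$, and let $C$ be a component of level $j$. We claim that
$$\partial_wf_s=\mathcal O_j\qquad\text{for }s\in S_C,\ w\in V_C^j.\tag{6}$$
This is clear for $j=1$. For $j\ge2$ we may take $w\in W_{C'}$, where $C'$ has the same parent as $C$. Property (b) gives the estimate at the states of $C'$. Differentiating property (c) of the parent, which has level $j-1$, transfers it to the states of $C$.

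By (6) and (c), expansion (5) holds in $C$ for all quiet pairs. So every flow $y$ on the quiet pairs of $C$ satisfies
$$\sum_ey_e\tilde a_e=-\partial_{r(y)}g_o+\mathcal O_{j+1}\qquad\text{for all }o\in S_C.\tag{7}$$
Take $y\ge0$ with zero reward and support $U_{j+1}\cap C$. By (3), $a_e=O(n^{k-j-1})$ on that support. Smoothing gives (a) at level $j+1$. Next, taking for $y$ any flow on a child $D$ of $C$, we obtain (b) for $D$ from (7).

It remains to prove (c) for $D$. By (2) and (6), expansion (4) holds in $D$. With (a) and (F2), it shows that the differences in (c) are $\mathcal O_j$. Hence (5) also holds in $D$. Its left side and its derivative term are $\mathcal O_{j+1}$ by (a) and (b), since $\bar\xi_D(e)\in W_D$. Another use of (F2) gives (c).

At $j=k$, property (a) and (3) give $K-1\le a_{e^*}(0)=O(1)$. This is impossible for large $K$. □

**Proposition 3.** *Every component of level $2d+1$ is self-correcting. If every pair has a single successor, the same holds at level $d+1$.*

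**Proof.** A self-correcting component is its own only child. So it suffices to bound the length of a chain $C_1\supseteq\dots\supseteq C_k$ of components of levels $1,\dots,k$, none of them self-correcting. Write $W_j,L_j,V_j$ for their spaces, and put $m_j=\dim W_j+\dim L_j$. We have
$$W_{j+1}\subseteq V_{j+1}\subseteq W_j\subseteq L_j,\qquad L_{j+1}\subseteq L_j\cap V_j.$$
At each index $j<k$, one of the following holds.

1. *$C_j$ is not balanced.* Apply Lemma 1 to $C_j$. Since $\ell\cdot r(y)=\sum_ey_e\gamma_e$ for flows, $\ell$ is orthogonal to $W_D$ for every child $D$, but not to $W_j$. Hence $V_{j+1}\subsetneq W_j$.
2. *Some pair of $C_j$ is not quiet.* Then $L_j\not\subseteq V_j$. Hence $L_{j+1}\subsetneq L_j$ and $W_j\subsetneq L_j$.
3. *Neither holds.* Then $C_j$ is its own only child, and $W_j\subsetneq L_j\subseteq V_j$.

In cases 1 and 2, we have $m_{j+1}\le m_j-1$ and $V_{j+1}\subsetneq L_j$.

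Suppose that case 3 holds at $j\ge2$. It cannot also hold at $j-1$, since that would give $V_j=W_j$. Thus $W_j\subsetneq V_j\subseteq W_{j-1}$ and $L_j\subseteq V_j\subsetneq L_{j-1}$, so $m_j\le m_{j-1}-2$. If case 3 holds at $j=1$, then $m_1\le2d-1$.

It follows that $m_k\le2d-(k-1)$. Also $m_k\ge1$, because a component with $W=L=0$ is self-correcting. Therefore $k\le2d$.

If every pair has a single successor, closed walks define flows, so $W_j=L_j$. Case 1 then holds at every index, and $1\le\dim W_k\le d-(k-1)$. □

We shall also apply these results to finite directed graphs with rewards on the edges. A strongly connected component containing an edge is an end component of a deterministic MDP, whose pairs are the edges and whose flows are the circulations.

The *depth* of an edge is $\sup\{j:\text{the edge belongs to }U_j\}$, computed in its strongly connected component. An edge that lies on no cycle has depth $0$. The *width* of a walk is the supremum of the norms of its partial reward sums.

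**Lemma 4.** *Let $G$ be a balanced strongly connected graph, let $o$ be a vertex, and let $L$ be the span of the rewards of its closed walks. For each $z\in L$ there is a nonempty closed walk at $o$, of length $O(1+|z|)$, with reward $-z+O(1)$. Moreover, $G$ has an infinite walk from $o$ of bounded width.*

**Proof.** Write $-z=r(y)$ for a circulation $y$ of size $O(|z|)$. Adding $O(|z|)$ times a positive circulation with zero reward makes $y$ nonnegative. Decompose it into simple cycles and round the coefficients down. Insert these cycles into a fixed closed walk through all vertices. For the last claim, repeat this construction with $z$ equal to the reward accumulated so far. □

**Corollary 1.** *In a finite graph with rewards in $\mathbb R^d$, the following hold.*

(a) *A walk of width at most $n$, where $n\ge1$, uses an edge of finite depth $k$ only $O(n^k)$ times.*

(b) *Suppose that an edge has depth at least $k$, where $1\le k<\infty$. For every integer $m\ge1$, its strongly connected component contains a walk of length $O(m)$ and width $O(m^{1/k})$ that uses it $m$ times.*

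(c) *An edge of depth greater than $d$ has infinite depth, and its strongly connected component contains an infinite walk of bounded width.*

**Proof.** A walk never returns to a strongly connected component it has left, so (a) follows from Proposition 1.

For (b), apply Proposition 2 with $n=\Theta(m^{1/k})$ large enough that $n^k\ge Km$. Some realization of the run uses the edge $N\ge m$ times and has length at most $KN$. It contains $\lfloor N/m\rfloor\ge N/(2m)$ disjoint pieces with $m$ uses each. One of them has length at most $2Km$, and its width is at most $2n+1$.

Part (c) follows from Proposition 3 and Lemma 4. □

## 4. Resilient end components

If $U_{2d+1}$ is nonempty, a self-correcting component is available. A drift argument of the standard kind [13] then gives exponential confinement.

**Proposition 4.** *If $D$ is self-correcting, then $T_D(n)\ge e^{\Omega(n)}$.*

**Proof.** Fix $o\in S_D$ and a positive flow $y^0$ with zero reward. Choose a linear map $\Gamma$ from $W_D$ to flows such that $r(\Gamma w)=w$. For a small $\delta>0$ and all $w\in W_D$ with $|w|\le1$, the flow $y=y^0-\delta\Gamma w$ is at least $y^0/2$.

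At each state, play its pairs with probabilities proportional to $y$. The resulting chain is irreducible, and its stationary frequencies are proportional to $y$. An excursion from $o$ has a length with an exponential tail, uniformly in $w$. Its reward $\zeta$ lies in $L_D=W_D$ and has mean $-\delta w/\sum_{e:s_e=o}y_e$.

Start from $(o,0)$. At each return to $o$, at position $z$, use $w=z/|z|$, or $w=0$ if $z=0$. Since
$$|z+\zeta|\le|z|+w\cdot\zeta+\frac{|\zeta|^2}{2|z|},$$
the expected change of $|z|$ is at most a negative constant once $|z|$ is large. By the uniform exponential tail, there is a small $\theta>0$ such that $\mathbb Ee^{\theta|z+\zeta|}\le e^{\theta|z|}+O(1)$ for all $z\in W_D$. So the position $z_i$ after $i$ excursions satisfies $\mathbb Ee^{\theta|z_i|}=O(i+1)$.

To leave the ball during the first $m$ excursions, either some $|z_i|$ or some excursion length must exceed $n/2$. This has probability $O(m^2e^{-\theta n/2})$. Take $m=\lfloor e^{\theta n/5}\rfloor$. □

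Longer confinement requires surviving long stretches in which certain pairs always produce the same outcome.

**Definition 4** (*Resilience*). A *pinning* $\lambda$ of an end component $D$ assigns a successor $\lambda(e)$ to each pair $e$ in some nonempty subset of $D$. These pairs and the edges $(e,\lambda(e))$ are called *pinned*. The graph $G(D,\lambda)$ is obtained from $G(D)$ by deleting the other edges of the pinned pairs.

For $2\le k\le\infty$, we call $D$ *$k$-resilient* if, for every pinning $\lambda$ and every pinned pair $e$, some pinned edge of depth at least $k$ is reachable from $\lambda(e)$. Both depth and reachability refer to $G(D,\lambda)$.

By Corollary 1(c), $(d+1)$-resilience is the same as $\infty$-resilience.

**Proposition 5.** *Let $k\ge1$ be an integer. If $U$ contains no $(k+1)$-resilient end component, then $T_U(n)\le e^{O(n^k)}$.*

**Proof.** We use induction on $|U|$. By Lemma 2(b), we may assume that $U$ is an end component. Choose $\lambda$ and $e$ for which resilience fails. By Corollary 1(a), there is $m=O(n^k)$ with the following property: a walk in $G(U,\lambda)$ that starts with $(e,\lambda(e))$ and has width at most $2n+1$ uses fewer than $m$ pinned edges.

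Consider a run in $U$ of radius $n$. A *batch* begins at each use of $e$ that is not in an earlier batch. It consists of that use and the next $m-1$ uses of pinned pairs, or fewer if the run has no more. With conditional probability at least $p^m$, every outcome in the batch agrees with $\lambda$. Such a batch cannot be completed, so it is the last one. Hence $\mathbb EN_e\le mp^{-m}$. Apply Lemma 2(a) with $U'=U\setminus\{e\}$. □

The converse is the main construction of the paper.

**Proposition 6.** *Let $D$ be $k$-resilient. If $k<\infty$, then $T_D(n)\ge e^{\Omega(n^k)}$. If $k=\infty$, then $T_D(n)=\infty$ for all large $n$.*

**Proof.** Pinning a single pair shows that every edge of $G(D)$ lies in the support of a nonnegative circulation with zero reward. Thus Lemma 4 applies to the graph $G(D)$.

Fix $o\in S_D$ and list the pairs of $D$ as $e_1,\dots,e_M$. A *word* is a sequence $\lambda=\lambda_1\cdots\lambda_M$ with $\lambda_i\in\{*\}\cup\mathrm{succ}(e_i)$. The word $*\cdots*$ is the *master*. Every other word is a pinning, in which a star means that the pair is not pinned.

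Each word will receive a walk, its *script*. The script of the master is a walk in $G(D)$ starting at $o$. The script of any other word $\lambda$ is a walk in $G(D,\lambda)$ starting with the edge $(e_i,\lambda_i)$, where $i$ is the last index with $\lambda_i\ne*$.

*Step 1: interleaving the scripts.* Each word has a cursor in its script, and one word is *active*. Initially the state is $o$ and the master is active. For a prefix $q$ of a word, the *delegate* of $q$ is the most recently active word extending $q$. If there has been none, it is $q*\cdots*$. The policy repeats the following step until some script is finished.

- Let $\lambda$ be the active word, and let $e_i$ be the pair of its next edge. Put $q=\lambda_1\cdots\lambda_{i-1}$. Play $e_i$ and observe the new state $s$.
- If the next edge of the delegate of $q*$ is $(e_i,s)$, this delegate becomes active. We call this a *hit at $q$*.
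- Otherwise the delegate of $qs$ becomes active. We call this a *miss at $q$*.
- Advance the cursor of the word that is now active by one edge.

We claim that the cursor always advances along the edge $(e_i,s)$ that actually occurred. In particular, the next pair of the active word is available in the current state. The claim follows from this invariant:

> For every prefix $q'c$ of length $j$, either the delegate of $q'$ extends $q'c$, or the next edge of the delegate of $q'c$ has pair $e_j$.

The invariant holds initially by the choice of the first edges. Assume that it holds before a step. The delegates of all prefixes $qc$ then have next pair $e_i$: for $c=\lambda_i$ the delegate is $\lambda$, and for other $c$ the invariant applies. The delegate of $qs$ pins $e_i$ to $s$, so its next edge is $(e_i,s)$. This proves the claim for the step.

Let $\lambda'$ be the newly active word. It was already the delegate of each of its prefixes of length at least $i$. So the only delegates that can change are those of the prefixes of $q$, which pass from $\lambda$ to $\lambda'$. Every prefix of $\lambda'$ now satisfies the first alternative of the invariant. Every other prefix keeps its delegate and that delegate's cursor. The only such prefix that can lose the first alternative is $q\lambda_i$, and its delegate $\lambda$ still has next pair $e_i$. The invariant is preserved.

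It follows that the actual displacement always equals the sum of the rewards traversed by all the cursors.

If $k=\infty$, resilience, Corollary 1(c) and Lemma 4 give every word an infinite script of bounded width. The displacement then stays bounded forever. From now on let $k<\infty$, and let $n$ be a large integer.

*Step 2: choosing the scripts.* By resilience and Corollary 1(b), there is $K\ge1$ with the following property. For every $m\ge1$, each word other than the master has a script of length at most $Km$ and width at most $Km^{1/k}$, with at least $m$ pinned edges.

Choose $\theta>0$ with $pe^{-1}+(1-p)e^\theta\le1$. Order the words lexicographically, with $*$ first. Put $\kappa_\lambda=1$ for the master, and choose the other integers $\kappa_\lambda$ in order so that
$$\kappa_\lambda>\frac M\theta\Big(1+K\sum_{\mu<\lambda}\kappa_\mu\Big).\tag{8}$$
Give each word $\lambda$ other than the master the script with $m=\kappa_\lambda n^k$. The widths of these scripts sum to at most $K_1n$, for a constant $K_1$. For now, give the master any script of length at most $n^k$.

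*Step 3: the master finishes first.* Let $\mathrm{hit}_q$ and $\mathrm{miss}_q$ count the hits and misses at $q$. Each step at $q$ is a hit with conditional probability at least $p$. So $\exp(\theta\,\mathrm{miss}_q-\mathrm{hit}_q)$ is a supermartingale. By the maximal inequality, with probability $1-O(e^{-n^k})$ we have, at all times and for all $q$,
$$\mathrm{miss}_q\le(\mathrm{hit}_q+n^k)/\theta.\tag{9}$$

A word $\lambda$ traverses its pinned edge $(e_i,\lambda_i)$ only on a miss at $q=\lambda_1\cdots\lambda_{i-1}$. Every hit at this $q$ advances a word extending $q*$, and such a word precedes $\lambda$. Hence
$$\mathrm{hit}_q\le Kn^k\sum_{\mu<\lambda}\kappa_\mu.$$
There are at most $M$ indices $i$. By (8) and (9), the word $\lambda$ traverses fewer than $\kappa_\lambda n^k$ pinned edges, so it does not finish. On the event (9), the script that finishes is therefore the master's.

*Step 4: repeating the procedure.* Suppose that the state is $o$ and the position is $z\in L_D$, with $|z|\le(K_1+1)n$. Give the master the closed walk of Lemma 4, with reward $-z+O(1)$. Its length is $O(n)$, which is at most $n^k$ because $k\ge2$. Reset all cursors and delegates, and run Step 1.

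The position remains $O(n)$ throughout. If the master finishes first, the state is again $o$. The new position lies in $L_D$ and has norm at most $K_1n+O(1)\le(K_1+1)n$, so we can start again.

Begin at $(o,0)$ and stop at the first repetition in which the master does not finish first. Each repetition takes at least one step and fails with probability $O(e^{-n^k})$. Thus $T_D(K_2n)=\Omega(e^{n^k})$ for a constant $K_2$. Since $T_D$ is nondecreasing, the proposition follows. □

## 5. The optimal speed

We first collect the bounds on confinement times.

**Theorem 1.** *For every end component $\mathcal C$ of a finite MDP with rewards in $\mathbb R^d$, exactly one of the following holds.*

(a) *$T_{\mathcal C}(n)=\Theta(n^k)$ for an integer $1\le k\le2d$.*

(b) *$\ln T_{\mathcal C}(n)=\Theta(n^k)$ for an integer $1\le k\le d$.*

(c) *$T_{\mathcal C}(n)=\infty$ for all large $n$.*

**Proof.** If $U_{2d+1}=\emptyset$, let $k$ be the last nonempty level. Propositions 1 and 2 give (a).

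Otherwise, $\mathcal C$ contains a self-correcting component by Proposition 3. Let $k$ be the largest index for which $\mathcal C$ contains a $k$-resilient end component, with $k=1$ if there is none. Either $k\le d$ or $k=\infty$. Propositions 4–6 give (b) or (c), respectively. □

In these three cases, the *rate* of $\mathcal C$ is the function $t^{1/k}$, $(\ln t)^{1/k}$ or $1$.

**Proposition 7.** *Every function in (1) is the rate of a communicating MDP with rewards in $\mathbb Z^d$.*

**Proof.** Zero rewards give the rate $1$. For the other rates, let $\mathbf u_1,\dots,\mathbf u_d$ be the standard basis and let $1\le m\le d$. A *coin move of type $i$* earns $\mathbf u_i$ or $-\mathbf u_i$ with equal probabilities. It is implemented by passing through one of two intermediate states.

The MDP $\mathcal M_m$ has a central state with a loop, which is a coin move of type $1$. For each $i<m$ it has two outer states, carrying loops with rewards $\mathbf u_i$ and $-\mathbf u_i$. These two states are joined to the centre, in both directions, by coin moves of type $i+1$. This MDP is balanced, and its space $W$ is spanned by $\mathbf u_1,\dots,\mathbf u_{m-1}$.

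*Powers of $t$.* Suppose that $\mathcal M_i$ is the only component of level $j\ge2$. Exactly its coin moves of type $i$ fail to be quiet. If $i=1$, then $U_{j+1}=\emptyset$. If $i\ge2$, level $j+1$ consists of $\mathcal M_{i-1}$ and the two loops $\pm\mathbf u_{i-1}$. These loops make every pair of $\mathcal M_{i-1}$ quiet, and $\mathcal M_{i-1}$ is the only component of level $j+2$.

Since $U_2=\mathcal M_m$, the last nonempty level of $\mathcal M_m$ is $2m$. Now replace its coin moves of type $m$ by sure moves with reward $\mathbf u_m$. These moves disappear one level earlier, and the last nonempty level becomes $2m-1$.

*Powers of $\ln t$.* For every $i$, replace the coin moves of type $i$ in $\mathcal M_m$ by sure moves with reward $\mathbf u_i$. This gives a graph $G_m$ of diameter at most two. For $i\ge2$, the children of $G_i$ are $G_{i-1}$ and two single loops. Single loops with nonzero reward, including $G_1$, have no children. So the largest depth in $G_m$ is $m$.

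Add a state $o$. Let each action of $G_m$ keep its reward, and either follow its edge or go to $o$, with equal probabilities. For each vertex $s$ of $G_m$ and each $z\in\{-9,\dots,9\}^m$, give $o$ an action that earns $z$ and leads to $s$.

By Corollary 1(a), avoiding $o$ for a suitable $O(n^m)$ consecutive steps forces an exit from the ball. From any history this has probability $2^{-O(n^m)}$, so $\ln T(n)=O(n^m)$. For $m=1$ the MDP is self-correcting, and Proposition 4 gives the lower bound.

For $m\ge2$, we check $m$-resilience. If a pinning deletes all edges into $o$, then all edges of $G_m$ are pinned and reachable, and one of them has depth $m$. Otherwise $o$ is reachable from every vertex in at most three steps. In that case every pinned edge lies on a closed walk with zero reward:

- For an action of $G_m$, take the edge, return to $o$, and cancel the total there.
- For an action at $o$ with reward $z$, let $g$ be the reward of a return path of length at most three. Make this round trip three times, choosing the rewards $z$, $-z$ and $-3g$ at $o$.

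Such an edge has infinite depth by Corollary 1(a), and it is reachable from its own endpoint. Proposition 6 completes the proof. □

We can now prove the main result.

**Theorem 2.** *Consider a finite MDP with a given initial distribution, a linear map $R$ with values in $\mathbb R^d$, and a target $v\in\mathbb R^d$. There are a function $\rho$ in (1) and constants $c,K>0$ with the following properties.*

(i) *One deterministic history dependent policy satisfies*
$$\mathbb P\big(Z_t^*\ge u\rho(t)\big)\le Ke^{-cu}\qquad\text{for all }t\ge3,\ u\ge0.$$
*Under this policy, almost surely, $|Z_t|=O(\rho(t)\ln\ln t)$ if $\rho$ is a positive power of $t$, and $|Z_t|=O(\rho(t))$ otherwise. These last implied constants may be random.*

(ii) *If $\rho\ne1$, every policy satisfies*
$$\mathbb P\big(Z_t^*>c\rho(t)\big)\ge c\qquad\text{for all }t\ge K.$$
*Moreover, $|Z_t|>c\rho(t)$ holds infinitely often with probability at least $c$, and with probability one if the MDP is weakly communicating.*

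*In particular, $1+\inf_\sigma\mathbb E^\sigma Z_t^*=\Theta(\rho(t))$. Each of the $3d+1$ functions in (1) occurs.*

**Proof.** Order the rates by growth. Let $\rho$ be the smallest rate such that the union of the maximal end components of rate at most $\rho$ can be reached with probability one. It exists by (F3). The last assertion then follows from Proposition 7.

*Proof of (ii).* Let $B$ be the set of states of the maximal end components of rate smaller than $\rho$. By (F3), every policy avoids $B$ forever with probability at least some $\beta>0$. A weakly communicating MDP has only one maximal end component, so in that case $\beta=1$.

Let $U$ consist of the pairs at states outside $B$. By Lemma 2(b) and Theorem 1, for small $c$ and all large $t$,
$$T_U(c\rho(t))\le\beta t/4.$$
By Markov's inequality, the probability of avoiding $B$ while keeping $Z_t^*\le c\rho(t)$ is at most $\beta/4$. This gives the first claim.

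For large $t=2^j$, condition on the history up to time $t/2$. The probability of avoiding $B$ and staying in the ball of radius $c\rho(t)$ until time $t$ is at most $1/2$. So, almost surely on the event that $B$ is avoided, $Z_t^*>c\rho(t)$ infinitely often. Since $\rho$ increases to infinity, the same holds for $|Z_t|$.

*Proof of (i).* First reach a maximal end component $\mathcal C$ of rate at most $\rho$. By (F3), the time and displacement needed have exponential tails. From then on, the policy stays in $\mathcal C$.

Given $n$ and $t$, let $\eta$ be the supremum of $\mathbb P(\tau\ge t)$ over runs in $\mathcal C$ of radius $n$. Every such run has $\mathbb P(\tau\ge it)\le\eta^i$. Hence $T_{\mathcal C}(n)\le t/(1-\eta)$. On the event $\{\tau\ge t\}$ we have $Z_t^*\le2n+1$. By finite-horizon dynamic programming, there are therefore a state $s_{n,t}$ and a deterministic policy $\sigma_{n,t}$ in $\mathcal C$ such that, starting from $s_{n,t}$,
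$$\mathbb P(Z_t^*>2n+1)\le t/T_{\mathcal C}(n).\tag{10}$$

If $T_{\mathcal C}(n)=\infty$ for some $n$, the right side is zero for all $t$. A diagonal argument gives one state and one deterministic policy that keep the displacement at most $2n+1$ forever. Travel to that state and follow that policy.

Otherwise, divide time into blocks $j=j_0,j_0+1,\dots$, and put $n_j=2^j$. The length of block $j$ is $t_j=\lfloor c_1n_j^k\rfloor$ in case (a) of Theorem 1, and $t_j=\lfloor\exp(c_1n_j^k)\rfloor$ in case (b). Choose $c_1$ small and $j_0$ large. The ratio $t_j/T_{\mathcal C}(n_j)$ is then at most $1/2$ in case (a), and at most $2^{-j}$ in case (b).

During block $j$, make repeated *attempts* until the block ends. An attempt travels to $s_{n_j,t_j}$ and then follows $\sigma_{n_j,t_j}$. It fails, and the next attempt begins, if the displacement since arrival exceeds $2n_j+1$.

By (10), more than $i$ attempts are needed with probability at most $2^{-i}$. Each attempt moves the position by at most $2n_j+2$ plus its travel time. The travel times have uniform conditional exponential tails. Let $\Delta_j$ be the largest displacement within block $j$. Taking $i$ to be a small multiple of $u$, we obtain, uniformly in $j$,
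$$\mathbb P(\Delta_j>un_j)\le K_1e^{-c_2u}.$$

Let $J$ be the first index with $t_J\ge t$. Then $\sum_{j\le J}n_j=O(\rho(t))$, and $Z_t^*$ is at most the initial travel time plus $\sum_{j\le J}\Delta_j$. Convexity of the exponential, with weights proportional to the $n_j$, gives $\mathbb E\exp(cZ_t^*/\rho(t))\le K$. This proves the deviation bound.

Apply this bound with $t=2^j$ and $u=(2/c)\ln j$. The Borel–Cantelli lemma gives $|Z_t|=O(\rho(t)\ln\ln t)$ almost surely. In case (b), the same lemma shows that in all but finitely many blocks the first attempt does not fail and its travel time is at most $n_j$. Then $\Delta_j=O(n_j)$, so $|Z_t|=O(\rho(t))$. □

**Remark 1.** For rational data, $\rho$ is computable. The levels require only linear algebra and linear programming, and resilience is checked by listing end components and pinnings. Resilience and almost sure reachability involve only the supports of the transitions. Hence, for fixed $R$ and $v$, a rate below $\ln t$ is unchanged by any modification of $P$ that preserves these supports.

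Finally we return to the full frequency vector. The order $t^{-1/2}$ of [2] is optimal for it, in the sense of Theorem 2, except in one degenerate case.

**Corollary 2.** *Let the MDP be weakly communicating, let $R$ be the identity, and let $v=x\in H$. If the support of $x$ is a single end component in which every pair has one successor, then $\rho=1$. Otherwise $\rho(t)=\sqrt t$.*

**Proof.** The polytope $H$ consists of the nonnegative flows of mass one [1]. The flows with zero reward are the multiples of $x$. So $U_2$ is the support of $x$, and $U_3$ is empty unless this support is a single component $C$ with $L_C=W_C$.

Here every vector of $W_C$ is itself a flow. If $e\in C$ has two successors, a shortest closed walk using $e$ visits only one of them. The reward of that walk is therefore not a flow, and $L_C\ne W_C$. If every pair of $C$ has one successor, a policy can follow the bounded walk of Lemma 4. □
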